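\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bomega}{{\bm\omega}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bc}{{\bm c}}
\newcommand{\be}{{\bm e}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
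\newcommand{\dbar}{\bar\partial}

\title[Identifiability of spherical generator ESPRIT]
{Identifiability of Spherical Generator ESPRIT\\ by Taylor Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
We give short proofs of the two identifiability theorems for Fannjiang's
whole-sphere generator ESPRIT, which locates $s$ points in $\R^3$ from
their exact spherical Fourier signal subspace at one wavenumber
$\kappa>0$. The first theorem says that the continuous generator system is
injective whenever the points are distinct. We prove it by differentiating
at a point of the sphere and inverting a Vandermonde matrix. This replaces
radiating fields, Rellich's lemma, unique continuation, and the analysis
of source singularities.

The second theorem says that, for generic points and with one guard
degree, the system keeps full rank after truncation at harmonic degree
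$K\ge s$. We prove it by a reflection and a count of monomials, without
Bessel functions, under the weaker hypothesis $K(K+1)\ge2s$. Both results
concern exact rank and give no bound on conditioning.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A subspace method for locating point scatterers turns the search for
positions into a linear solve followed by an eigenvalue problem. Such a
method is exact only if the linear system has a unique solution. This
paper concerns that uniqueness question for the generator method
introduced by Fannjiang \cite{fannjiang2026}, whose notation we keep.

Fix $\kappa>0$ and distinct points $\bx_1,\ldots,\bx_s\in\R^3$, and call
the cloud $X$. Its atoms and synthesis operator are
\begin{equation}
 \varphi_{\bx}(\bomega)=e^{i\kappa\bomega\cdot\bx},\quad\bomega\in\Sph^2,
 \qquad
 \Phi_X\bc=\sum_{j=1}^sc_j\varphi_{\bx_j}
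 \in L^2\!\left(\Sph^2,\frac{d\bomega}{4\pi}\right).
\end{equation}
The data are a frame $Q=\Phi_XR$, regarded as a row of $s$ functions, with
$R\in GL(s,\C)$ unknown. The aim is to compute the coordinate matrices
\begin{equation}
 \Psi_r=R^{-1}D_rR,\qquad D_r=\diag(x_{1,r},\ldots,x_{s,r}),
 \qquad r=1,2,3,
 \label{eq:coordinate-matrices}
\end{equation}
whose joint eigenvalues are the points of $X$.

The rotation generators $\cL=-i\,\bomega\times\nabla_{\Sph^2}$ supply a
linear system for these matrices. The main theorem of
\cite{fannjiang2026}, stated there as Theorems~4.2 and~4.3, asserts that
the system is injective and hence determines them. Its substance is the
implication
\begin{equation}
 \bomega\times\sum_{j=1}^s\bb_j\varphi_{\bx_j}(\bomega)=0
 \ \text{ on }\Sph^2
 \quad\Longrightarrow\quad \bb_1=\cdots=\bb_s=0
 \qquad(\bb_j\in\C^3).
 \label{eq:implication}
\end{equation}
Its finite counterpart, Theorem~6.6 there, gives full rank for generic
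clouds when spherical harmonics of degree at most $K\ge s$ are retained.

Our proof of \eqref{eq:implication} rests on one observation. Use
$z=\omega_1+i\omega_2$ as a coordinate near the north pole and discard all
multiples of $z$. Each atom then becomes an ordinary exponential in
$\bar z$. The hypothesis in \eqref{eq:implication} says that a certain
combination of atoms is itself a multiple of $z$, and what remains is a
Vandermonde system. For the finite theorem we expand in $\bx$ instead of
$\bomega$. The Taylor coefficients are then monomials on the sphere, and
those of low degree are unchanged by truncation.
Table~\ref{tab:comparison} compares the arguments.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & Proof in \cite{fannjiang2026} & Proof here\\
\midrule
Continuous injectivity
 & Far field of the curl of a radiating field, Rellich's lemma, unique
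   continuation, expansion at each source
 & Derivatives at a pole, Vandermonde matrix\\[1mm]
One cloud of full finite rank
 & Legendre test functions, Bessel integrals, asymptotics of a Bessel
   determinant
 & Parity, count of monomials\\[1mm]
Generic cutoff & $K\ge s$ & $K(K+1)\ge2s$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the original proofs and of the present ones.}
\label{tab:comparison}
\end{table}

\section{Related literature and contributions}

ESPRIT is due to Roy and Kailath \cite{roykailath1989}. The generator
version on the sphere, the guard degree, and the reduction of finite block
rank to two multipliers all come from \cite{fannjiang2026}. So does the
use of an analytic determinant to pass from one cloud to generic clouds.
We reprove everything that we need from that paper.

The customary proof that far fields of distinct point sources are
independent uses Rellich's lemma and unique continuation
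\cite{coltonkress2019}. It appears in the analysis of MUSIC by Kirsch
\cite{kirsch2002} and Meng \cite{meng2025}, and Le and Nguyen
\cite{lenguyen2026} use it for elastic point sources in the plane.
Fannjiang and Nguyen \cite[Appendix~A]{fannjiangnguyen2026} give a proof,
which they describe as elementary, that the scalar atoms are independent.
We claim no novelty for that scalar fact and make no comparison with their
proof of it. The implication \eqref{eq:implication} asks for more, since
its hypothesis only makes the sum radial and does not make it vanish.

The closest antecedent of our argument is the algebraic method for inverse
source problems. El Badia and Ha-Duong \cite{elbadiahaduong2000} locate
sources for the Laplace equation from power sums of their complex
projections $x_1+ix_2$. El Badia and Nara treat the Helmholtz equation with
the test functions $(x_1+ix_2)^ne^{i\kappa x_3}$ \cite{elbadianara2011},
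and later treat Maxwell dipoles \cite{elbadianara2013}. The moments in
\eqref{eq:vandermonde} below are of exactly this form, and the idea of
separating sources by such moments belongs to those authors. They obtain
the moments from boundary data through Green's formula. Here the moments
are read off as derivatives of the aperture function at one direction, so
no field equation is involved.

\subsection{Contributions of this paper}

All statements are for the noiseless model with $\kappa>0$.

\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item \textbf{Exact recovery.}
We prove continuous injectivity and exact recovery for every cloud of
distinct points, using only the product rule and the Vandermonde
determinant (Theorems~\ref{thm:injectivity} and~\ref{thm:recovery}).

\item \textbf{Finite identifiability.}
For generic clouds and one guard degree, we prove full rank whenever
$K(K+1)\ge2s$ (Theorem~\ref{thm:cutoff}). This includes the range $K\ge s$
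of \cite{fannjiang2026} and has the optimal order $\sqrt s$.
\end{enumerate}
The paired-circle method and the perturbation estimates of
\cite{fannjiang2026} are separate results and are not treated.

\subsection{Organization}

Section~\ref{sec:whole-sphere} proves the main theorem.
Section~\ref{sec:finite} treats harmonic truncation, and
Section~\ref{sec:outlook} concludes. The dimension count for the generic
cutoff is in Appendix~\ref{app:cutoff}.

\section{The continuous generator system}
\label{sec:whole-sphere}

Write $M_q$ for multiplication by $\omega_q$, and
$P_\bomega=I_3-\bomega\bomega^T$. For a stack $Z$ of three matrices
$Z_1,Z_2,Z_3\in\C^{s\times s}$, the angular and tangential designs are
\begin{equation}
 \cB_QZ=\bomega\times\begin{bmatrix}QZ_1\\QZ_2\\QZ_3\end{bmatrix},
 \qquad
 \cT_QZ=P_\bomega\begin{bmatrix}QZ_1\\QZ_2\\QZ_3\end{bmatrix},
 \label{eq:designs}
\end{equation}
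where the cross product acts on each column. Let $\Psi$ be the stack of
the matrices \eqref{eq:coordinate-matrices}.

\begin{proposition}
\label{prop:identity}
If $Q=\Phi_XR$ with $R\in GL(s,\C)$, then $\cL Q=\kappa\cB_Q\Psi$.
\end{proposition}

\begin{proof}
From $\nabla_{\Sph^2}\varphi_\bx=i\kappa(P_\bomega\bx)\varphi_\bx$ we get
$\cL\varphi_\bx=\kappa\,\bomega\times(\bx\varphi_\bx)$. This is the claim
for $R=I$. Multiply on the right by $R$ and use $\Phi_XD_rR=Q\Psi_r$.
\end{proof}

\subsection{Injectivity and exact recovery}

\begin{theorem}
\label{thm:injectivity}
Let $\kappa>0$, let $\bx_1,\ldots,\bx_s\in\R^3$ be distinct, and let
$F=\sum_j\bb_j\varphi_{\bx_j}$ with $\bb_j\in\C^3$. If $\bomega\times F$
or $P_\bomega F$ vanishes on a nonempty open set $\Gamma\subset\Sph^2$,
then every $\bb_j$ is zero. In particular, $\cB_Q$ and $\cT_Q$ are
injective for $Q=\Phi_XR$ with any $R\in GL(s,\C)$.
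\end{theorem}

\begin{proof}
Either hypothesis says that $F(\bomega)$ is a multiple of $\bomega$ on
$\Gamma$. Pick $\bv\in\Gamma$ parallel to none of the differences
$\bx_j-\bx_k$, $j\ne k$, and take orthonormal coordinates with
$\be_3=\bv$. The numbers $\xi_j=x_{j,1}+ix_{j,2}$ are then distinct.

Near $\bv$, use the coordinate $z=\omega_1+i\omega_2$ and the derivative
$\dbar=\frac12(\partial_{\omega_1}+i\partial_{\omega_2})$, so that
$\dbar z=0$ and $\dbar\bar z=1$. Write $f\equiv g$ if $f-g=zh$ with $h$
smooth near $z=0$. In that case $\dbar^nf(0)=\dbar^ng(0)$ for all $n$,
because $\dbar^n(zh)=z\dbar^nh$.

Since $\omega_3=1-z\bar z/(1+\omega_3)\equiv1$, we have
\[
 \bomega\cdot\bx_j
 =\tfrac12(\xi_j\bar z+\bar\xi_jz)+x_{j,3}\,\omega_3
 \equiv\tfrac12\xi_j\bar z+x_{j,3},
 \qquad\text{hence}\qquad
 \varphi_{\bx_j}\equiv e^{i\kappa x_{j,3}}e^{i\kappa\xi_j\bar z/2};
\]
the last step uses that $(e^t-1)/t$ is entire. Since $F$ is a multiple of
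$\bomega$, we also have $F_1+iF_2=zF_3/\omega_3\equiv0$. Applying
$\dbar^n$ at $z=0$ gives
\begin{equation}
 \sum_{j=1}^s(b_{j,1}+ib_{j,2})\,e^{i\kappa x_{j,3}}
 \Bigl(\frac{i\kappa\xi_j}{2}\Bigr)^n=0,
 \qquad n=0,\ldots,s-1.
 \label{eq:vandermonde}
\end{equation}
This Vandermonde system has distinct nodes, so $b_{j,1}+ib_{j,2}=0$ for
all $j$. Replacing $\be_2$ by $-\be_2$ gives $b_{j,1}-ib_{j,2}=0$. Thus
every $\bb_j$ is a multiple of $\bv$. Only finitely many choices of $\bv$
were excluded, so a second choice, not parallel to the first, gives
$\bb_j=0$.

Finally, column $m$ of the stack in \eqref{eq:designs} is the field $F$
with $b_{j,r}=(RZ_r)_{jm}$. If $\cB_QZ=0$ or $\cT_QZ=0$, then $RZ_r=0$ for
each $r$, and so $Z=0$.
\end{proof}

\begin{corollary}
\label{cor:atoms}
For $\kappa>0$ and distinct points, $\Phi_X$ has rank $s$. Hence the bases
of its range are exactly the frames $\Phi_XR$ with $R\in GL(s,\C)$.
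\end{corollary}

\begin{proof}
If $\Phi_X\bc=0$, apply Theorem~\ref{thm:injectivity} with
$\bb_j=c_j\be_1$.
\end{proof}

\begin{theorem}
\label{thm:recovery}
Let $\kappa>0$, let the points of $X$ be distinct, and let $Q=\Phi_XR$
with $R\in GL(s,\C)$. The function
\[
 Z\longmapsto\int_{\Sph^2}\|\cL Q-\kappa\cB_QZ\|_{\rm F}^2\,
 \frac{d\bomega}{4\pi}
\]
has the unique minimizer $\kappa^{-1}\cB_Q^\dagger\cL Q=\Psi$. Its blocks
$\Psi_r=R^{-1}D_rR$ commute, and their joint spectrum is $X$. Replacing
$Q$ by $QS$, with $S\in GL(s,\C)$, replaces $\Psi_r$ by $S^{-1}\Psi_rS$,
so every basis of the signal subspace gives the same joint spectrum.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:identity}, the residual equals
$\kappa\cB_Q(\Psi-Z)$. By Theorem~\ref{thm:injectivity}, it vanishes
exactly when $Z=\Psi$, and $\cB_Q^\dagger$ is a left inverse of $\cB_Q$.
The columns of $R^{-1}$ form a common eigenbasis of the $\Psi_r$, with
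eigenvalue triples $\bx_1,\ldots,\bx_s$. The last assertion follows on
substituting $RS$ for $R$.
\end{proof}

\begin{remark}
Setting $z=0$ while leaving $\bar z=w$ free describes the line
$w\mapsto(w/2,\,iw/2,\,1)$, which lies in the complex quadric
$\zeta_1^2+\zeta_2^2+\zeta_3^2=1$. On a line, plane waves are exponentials
of one variable. This explains why a Vandermonde matrix appears, although
the proof never leaves the real sphere. Open apertures are reached in
\cite[Section~9]{fannjiang2026} by analytic continuation; here they
require no further step.
\end{remark}

\section{Truncation with a guard degree}
\label{sec:finite}

Let $\cH_K$ be the span of the spherical harmonics of degree at most $K$,
and let $\Pi_K$ be the orthogonal projection onto it. We use the standard
fact that $\cH_K$ has dimension $(K+1)^2$ and consists of the restrictions
to $\Sph^2$ of the polynomials of degree at most $K$
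\cite[Chapter~IV, \S2]{steinweiss1971}. In particular, $\cH_K$ is
invariant under $\mathrm O(3)$, which acts unitarily. So $\Pi_K$ commutes
with reflections, with rotations, and with the components of $\cL$.

For $L\ge K+1$ and a truncated frame $Q_L=\Pi_L\Phi_XR$ with
$R\in GL(s,\C)$, put $A_q=\Pi_KM_qQ_L$ and
\begin{equation}
 \mathbb B_{K,L}=
 \begin{bmatrix}0&-A_3&A_2\\A_3&0&-A_1\\-A_2&A_1&0\end{bmatrix},
 \qquad Y_K=\kappa^{-1}\cL\,\Pi_KQ_L,
 \qquad N_q=\Pi_KM_q\Phi_X.
\end{equation}
Elements of $\cH_K$ are identified with their harmonic coefficient
vectors. The next statement is the guard identity of \cite{fannjiang2026}.

\begin{proposition}
\label{prop:guard}
If $L\ge K+1$, then $N_q=\Pi_KM_q\Pi_L\Phi_X$, $A_q=N_qR$, and
$Y_K=\mathbb B_{K,L}\Psi$.
\end{proposition}

\begin{proof}
The inclusion $M_q\cH_K\subset\cH_L$ reads $\Pi_LM_q\Pi_K=M_q\Pi_K$. Its
adjoint is $\Pi_KM_q\Pi_L=\Pi_KM_q$, which gives the first two formulas.
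For the third, apply $\Pi_K$ to the identity of
Proposition~\ref{prop:identity}.
\end{proof}

\subsection{Finite rank for generic clouds}

Let $\Omega_s\subset\R^{3s}$ be the open set of ordered $s$-tuples of
distinct points in the open unit ball.

\begin{theorem}
\label{thm:cutoff}
Fix $\kappa>0$ and integers $s,K\ge1$ with
\begin{equation}
 K(K+1)\ge2s.
 \label{eq:cutoff}
\end{equation}
For all $X$ in a dense open subset of $\Omega_s$ with Lebesgue-null
complement,
\begin{equation}
 \rank[N_1\ N_2]=2s.
 \label{eq:pair-rank}
\end{equation}
For each such $X$ and each $L\ge K+1$, the truncated synthesis
$\Pi_L\Phi_X$ has rank $s$. Moreover, every basis $Q_L$ of its range gives
$\rank\mathbb B_{K,L}=3s$ and $\mathbb B_{K,L}^\dagger Y_K=\Psi$.
\end{theorem}

\begin{proof}
The generic validity of \eqref{eq:pair-rank} is proved in
Appendix~\ref{app:cutoff}. Suppose that it holds for $X$. Then $N_1$ is
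injective, and it factors through $\Pi_L\Phi_X$ by
Proposition~\ref{prop:guard}. Hence $\Pi_L\Phi_X$ is injective, every
basis of its range has the form $\Pi_L\Phi_XR$ with $R$ invertible, and
$[A_1\ A_2]=[N_1R\ \ N_2R]$ is injective.

Let $\mathbb B_{K,L}$ annihilate $(\bu_1,\bu_2,\bu_3)\in(\C^s)^3$. The
last block row, $A_1\bu_2-A_2\bu_1=0$, forces $\bu_1=\bu_2=0$. The first
block row then reads $A_2\bu_3=0$, so $\bu_3=0$. Thus $\mathbb B_{K,L}$ has
rank $3s$, and Proposition~\ref{prop:guard} gives the recovery formula.
\end{proof}

\begin{remark}
Every $K\ge s$ satisfies \eqref{eq:cutoff}, so Theorem~\ref{thm:cutoff}
contains \cite[Theorem~6.6]{fannjiang2026}. Counting rows shows that
\eqref{eq:pair-rank} requires $(K+1)^2\ge2s$, and then $K+1$ satisfies
\eqref{eq:cutoff}. Our cutoff is therefore within one degree of the least
possible for \eqref{eq:pair-rank}. Full rank of $\mathbb B_{K,L}$ requires
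$(K+1)^2\ge s$, so the order $\sqrt s$ is optimal for the block as well.
For $s=125$, the size used in the experiments of \cite{fannjiang2026}, the
sufficient degree falls from $125$ to $16$.
\end{remark}

\section{Conclusion and prospects}
\label{sec:outlook}

Both identifiability theorems follow from Taylor coefficients of
$e^{i\kappa\bomega\cdot\bx}$. Expansion in $\bomega$ separates any distinct
points through a Vandermonde matrix. Expansion in $\bx$ shows that the
truncated atoms span enough dimensions to separate generic points.

Neither argument bounds a least singular value. In particular,
\eqref{eq:cutoff} does not replace the bandwidth rule that
\cite{fannjiang2026} uses for noisy data. We also leave open the exact
least degree at which $\mathbb B_{K,L}$ has full rank generically.

\appendix

\section{Proof of the generic pair rank}
\label{app:cutoff}

We use one standard fact: a real-analytic function on $\R^n$ that is not
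identically zero has a zero set of Lebesgue measure zero
\cite{mityagin2020}. That set is closed and therefore nowhere dense.

\begin{proof}[Proof of \eqref{eq:pair-rank}]
Put $g_a(\bx)=\Pi_K(\omega_a\varphi_\bx)$ for $a=1,2$, and let $d(X)$ be
the Gram determinant of the $2s$ vectors $g_a(\bx_j)$. Condition
\eqref{eq:pair-rank} means $d(X)\ne0$. The harmonic coefficients of
$g_a(\bx)$ are entire in $\bx$, so $d$ is real analytic on $\R^{3s}$. It
suffices to find one $X\in\R^{3s}$ with $d(X)\ne0$.

Place all points in the plane $E=\{\bx:x_1=0\}$. Under the reflection
$\omega_1\mapsto-\omega_1$, each $g_1(\bx_j)$ is odd and each $g_2(\bx_j)$
is even. The two families are thus orthogonal, and $d=d_1d_2$ on $E^s$,
where $d_a$ is the Gram determinant of $g_a(\bx_1),\ldots,g_a(\bx_s)$.

The span $V_a$ of $\{g_a(\bx):\bx\in E\}$ is finite dimensional, hence
closed. It therefore contains the derivatives
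\[
 \partial_{x_2}^m\partial_{x_3}^ng_a(0)
 =(i\kappa)^{m+n}\,\omega_a\,\omega_2^m\omega_3^n,
 \qquad m+n\le K-1.
\]
Here $\Pi_K$ has dropped out because the monomials have degree at most
$K$. These $K(K+1)/2$ functions are independent, since
$(\omega_2,\omega_3)$ ranges over an open subset of $\R^2$ on the part of
the sphere where $\omega_1,\omega_2>0$. By \eqref{eq:cutoff},
$\dim V_a\ge s$. Some $s$ of the spanning vectors $g_a(\bx)$ are therefore
independent, so $d_a$ is not identically zero on $E^s\cong\R^{2s}$. The
zero sets of the analytic functions $d_1$ and $d_2$ are then null, and any
$X\in E^s$ outside both has $d(X)\ne0$.
\end{proof}

\end{document}
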